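# Inferring Sparse Networks from Anonymous Markov Chains: A Staircase of Optimal Observation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Pryer and Zanetti model a wireless network by $k$ anonymous copies of a Markov chain on $n$ nodes, observed through their occupation counts. They estimate the transition matrix in operator norm from roughly $k^3n$ time steps. We determine, up to polylogarithmic factors, the time needed for constant accuracy when each node has $d$ outgoing links. We assume $k\le n$, a nearly uniform stationary distribution and a constant spectral gap. Our lower bounds use directed networks, with $n$ and $d$ powers of two and $\ln^8n\le d\le n/4$. If the links of each node are equally likely, the optimal time is
$$\inf_{r=1,2,\dots}\ \max\{(n/k)\,d^{1-1/r},\ n^{1/r}d^{2-2/r}\}.$$
For $d=n^a$ with $0<a<1/2$, this descends from $n$ to $d^2$ through infinitely many steps as $k$ grows. The $r$-th step is attained by an entrywise product of $r$ moment estimators. If the links may have unequal probabilities, the intermediate steps disappear and the optimal time is $\min\{n,\max\{nd/k,d^2\}\}$.

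## I. INTRODUCTION

An observer of a wireless network can often tell which devices are transmitting, but not to whom. Martin, Pryer and Zanetti [1] model this situation by $k$ indistinguishable Markov chains moving on the $n$ devices. For a rapidly mixing chain with nearly uniform stationary distribution, their theorem approximates the transition matrix in operator norm after about $k^3n$ steps.

Their motivation is that such an approximation reveals clusters and bottlenecks, and may be available before the individual links are. Communication networks are usually sparse, which raises two questions. How long must a sparse network be observed? How much earlier than its links can its global structure be seen?

### A. Our Contribution

We answer both questions up to polylogarithmic factors. For networks of out-degree $d$, define
$$\tau_r=\max\Big\{\frac nk\,d^{1-1/r},\ n^{1/r}d^{2-2/r}\Big\},\qquad r=1,2,\dots,\infty,$$
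so that $\tau_1=n$ and $\tau_\infty=\max\{nd/k,d^2\}$. Put
$$\tau=\inf_r\tau_r,\qquad \tau_w=\min\{\tau_1,\tau_\infty\}.$$

The following statements concern constant accuracy, a constant spectral gap, a nearly uniform stationary distribution and $k\le n$. The lower bounds use directed networks, with $n,d$ powers of two and $\ln^8n\le d\le n/4$.

1. **For simple random walks, the optimal time is $\tau$.** The factor $k^3$ is unnecessary. For $d\ll\sqrt n$ and $k\gg\sqrt d$, the time is also sublinear in $n$. As $k$ grows, the optimal time alternates between falling like $1/k$ and staying constant.
2. **For weighted networks, the optimal time is $\tau_w$.** One cannot do substantially better than either ignoring sparsity or estimating the links one by one.
3. **For simple random walks with $d\le\sqrt n$, finding all links takes time $\tau_\infty$.** Global structure therefore loses its head start once $k\ge n/d$.

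### B. Related Work

The closest result is the upper bound in [1]. Estimation from aggregate counts has a long history, reviewed by Bernstein and Sheldon [2]. They analyse a lag-one moment estimator and observe that its accuracy does not deteriorate with the population size. Our basic estimator is a variant of those in [1], [2]. Gupta et al. [3] prove consistency of a moment estimator for queueing networks. Minimax rates for one fully observed chain appear in [4], and detection of dependence between two unmatched samples is studied in [5]. We know of no earlier matching bounds for sparse networks in the model of [1].

Several of our tools have precedents. The term $d^2$, and the use of a mixture in each row of the matrix, parallel the work of Cai and Zhou [6] on sparse covariance matrices. The truncated second moment method is due to Ingster; see [7] for its use with sparse Poisson mixtures. The quantity $d^{1-1/r}$ is the familiar cost of observing $r$-fold collisions [8]. Our weighted lower bound uses Poissonisation and moment matching, as in [9], [10]. Lemma 5 is in the spirit of bounds for masked covariance estimators [11].

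### C. Organisation

Section II fixes the model and Section III defines the estimators. Section IV states the results, which Section V illustrates. Section VI lists open questions, and Section VII contains the proofs.

## II. PROBLEM SETUP

Let $P$ be a transition matrix on $V=[n]$ with a unique stationary distribution $\pi$. A *link* is a pair $(u,v)$ with $P(u,v)>0$; loops are allowed. We run $k\le n$ independent stationary copies of the chain. For $t=1,\dots,T$ we observe the vector $S_t$, where $S_t(v)$ is the number of chains at $v$ at time $t$.

Write $\rho=k/n$ and $\ell=\ln n$. The spectral gap is $\lambda(P)=1-\sigma_2^2$, where $\sigma_2$ is the second singular value of $P$ on $L^2(\pi)$. The norm $\|\cdot\|$ is the Euclidean operator norm.

We call $P$ *balanced* if $\max\pi\le2\min\pi$. In that case $1/(2n)\le\pi(v)\le2/n$ for all $v$, and every column of $P$ sums to at most $2$. We consider two classes of balanced matrices.

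- In $\mathcal U(n,d)$, every row has exactly $d$ entries equal to $1/d$.
- In $\mathcal W(n,d)$, every row has at most $d$ nonzero entries and every column at most $2d$.

Thus $\mathcal U(n,d)\subseteq\mathcal W(n,d)$, and both contain the simple random walks on connected $d$-regular graphs. Estimators may use $n,k,d$, the target accuracy $\epsilon$, and a lower bound $\lambda$ on the gap.

## III. ESTIMATION PROCEDURE

Let $L=\ln(n/\epsilon)$ and let $C_1$ be a large constant. We retain pairs of consecutive observations $(S_t,S_{t+1})$, leaving $s=\lceil C_1L/\lambda\rceil$ steps between pairs.

A *batch* consists of $2N$ retained pairs, denoted by $(S_j^-,S_j^+)$ and $(\tilde S_j^-,\tilde S_j^+)$ for $j\in[N]$. From a batch we compute
$$\hat\pi=\frac1{kN}\sum_jS_j^-,\qquad \tilde\pi=\frac1{kN}\sum_j\tilde S_j^-,$$
$$Z=\frac n{2kN}\sum_j(S_j^--\tilde S_j^-)(S_j^+-\tilde S_j^+)^\top+n\hat\pi\tilde\pi^\top .$$
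The matrix $Z$ estimates $DP$, where $D=\operatorname{diag}(n\pi)$. Let $\hat D=\operatorname{diag}(n\hat\pi)$, computed from the first batch. If $\hat D$ is singular, we output zero.

For finite $r$, we use $r$ batches and set
$$\hat P_r=d^{\,r-1}\hat D^{-r}\,(Z_1\circ\cdots\circ Z_r),$$
where $\circ$ is the entrywise product. The reason is that $d^{r-1}P^{\circ r}=P$ for $P\in\mathcal U(n,d)$, while multiplying independent estimates suppresses the noise outside the links.

The estimator $\hat P_\infty$ is $\hat P_1$ with all entries of absolute value at most $\epsilon/(20d)$ set to zero.

For $\hat P_r$, including $r=\infty$, we take $N=\lceil\Gamma\tau_r\rceil$ with $\Gamma=C_1L^6/\epsilon^2$.

## IV. THEORETICAL GUARANTEES

**Theorem 1.** *Let $1\le d,k\le n$ and $\epsilon\in(0,1/2)$. Suppose that $P$ is balanced, $\lambda(P)\ge\lambda>0$, and*
$$T\ge C\epsilon^{-2}\lambda^{-1}L^8\,\tau_*$$
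*for a universal constant $C$. In each of the following cases, one of the estimators above, chosen using only $n,k,d$, satisfies $\|\hat P-P\|\le\epsilon$ with probability at least $1-1/n$:*

- *(a) $\tau_*=n$, with no sparsity assumption;*
- *(b) $\tau_*=\tau$ and $P\in\mathcal U(n,d)$;*
- *(c) $\tau_*=\tau_w$ and $P\in\mathcal W(n,d)$.*

Our main result shows that the dependence on $n$, $k$ and $d$ cannot be improved beyond logarithms.

**Theorem 2.** *Let $n,d$ be powers of two with $\ell^8\le d\le n/4$, and let $1\le k\le n$. If $T\le\tau/\ell^{14}$, then for every estimator there is $P\in\mathcal U(n,d)$ with $\lambda(P)\ge1/4$ such that*
$$\mathbb P\big[\|\hat P-P\|\le1/4\big]=o(1).$$
*The same holds with $\tau_w$ and $\mathcal W(n,d)$ in place of $\tau$ and $\mathcal U(n,d)$. The $o(1)$ term is uniform in $d$, $k$ and the estimator as $n\to\infty$.*

The obstruction concerns cuts. In the hard networks, each of $n/2$ nodes sends either much or little of its traffic into a known set. No estimator can classify these nodes appreciably better than chance.

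Taking $d=n/4$ shows that part (a) of Theorem 1 is optimal up to logarithms. Theorem 2 also applies when only on/off activity is observed, since that is a function of the counts.

**Corollary 3.** *Let $n,d$ be powers of two with $\ell^8\le d\le\sqrt n$, and let $k\le n$. Over $P\in\mathcal U(n,d)$ with $\lambda(P)\ge1/4$, all links can be identified with probability at least $1-1/n$ in time $C\ell^8\tau_\infty$. In time $\tau_\infty/\ell^{14}$, the worst-case success probability of every procedure is $o(1)$.*

The formula for $\tau_r$ has a simple informal explanation. A node transmits about $\rho T$ times, so about $d(\rho T/d)^r$ of its links are used $r$ times. About $n(\rho^2T)^r$ other nodes transmit immediately after it $r$ times by accident. The genuine repetitions must exist, and their number must exceed the square root of the number of accidental ones. These two requirements give the two terms of $\tau_r$.

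## V. AN EXAMPLE

Let $d=n^{1/4}$ and $k=n^b$. The table gives the exponent of $n$ in the observation time, for constant accuracy and gap.

| $b$ | $0$ | $1/8$ | $1/4$ | $3/8$ | $5/12$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|---|---|---|
| Upper bound of [1] | $1$ | $11/8$ | $7/4$ | $17/8$ | $9/4$ | $5/2$ | $13/4$ | $4$ |
| All links, $\tau_\infty$ | $5/4$ | $9/8$ | $1$ | $7/8$ | $5/6$ | $3/4$ | $1/2$ | $1/2$ |
| Weighted, $\tau_w$ | $1$ | $1$ | $1$ | $7/8$ | $5/6$ | $3/4$ | $1/2$ | $1/2$ |
| Unweighted, $\tau$ | $1$ | $1$ | $7/8$ | $3/4$ | $3/4$ | $2/3$ | $1/2$ | $1/2$ |

The exponent of $\tau$ is constant on $[0,1/8]$, $[3/8,5/12]$, $[1/2,25/48]$, and so on. It has slope $-1$ between these intervals, which accumulate at $b=3/4$. The first steps lie within the range $k\ll\sqrt n$ that [1] identifies as realistic.

## VI. CONCLUSION AND FUTURE WORK

Within the stated classes, the observation time is now known up to logarithms. Three questions remain.

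First, our upper bounds cover undirected networks, but our hard instances are directed. Second, we have not shown that the dependence on $\epsilon$ and $\lambda$ is optimal. Third, the logarithmic exponents are not optimised, so the results are asymptotic rather than a guide for small networks.

## VII. PROOFS

Throughout, $C$ denotes a universal constant that may change from line to line. We use the matrix Bernstein inequality [12, Theorem 1.6].

**Theorem 4.** *Let $F_i$ be independent centred $n_1\times n_2$ matrices with $\|F_i\|\le R$. Let*
$$\sigma^2=\max\Big\{\Big\|\sum_i\mathbb EF_iF_i^\top\Big\|,\ \Big\|\sum_i\mathbb EF_i^\top F_i\Big\|\Big\}.$$
*Then $\mathbb P[\|\sum_iF_i\|\ge t]\le(n_1+n_2)\exp\big(-t^2/(2\sigma^2+2Rt/3)\big)$.*

Write $\langle\xi\rangle=(\mathbb E|\xi|^p)^{1/p}$. Integrating the tail bound gives, for $p\ge\max\{1,\ln(n_1+n_2)\}$,
$$\Big\langle\Big\|\sum_iF_i\Big\|\Big\rangle\le Cp(\sigma+R).\tag{1}$$

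### A. The upper bounds

Every row of $P^s$ is within total variation $\sqrt{2n}\,e^{-\lambda s/2}$ of $\pi$. At a total cost of $1/(4n)$ in probability, we may therefore assume that the retained pairs are independent.

Set $m=\rho N\ge\Gamma$ and $p=3\ln(2nN)$. Taking a maximum of at most $e^p$ variables increases a common bound on $\langle\cdot\rangle$ by at most a factor $e$. Also, $\xi\le e\langle\xi\rangle$ with probability at least $1-e^{-p}$.

For a matrix $W$, let $|W|_2$ be the largest Euclidean norm of a row or column, and let $|W|_\infty$ be the largest absolute entry. The matrix $\sqrt P$ is the entrywise square root of $P$.

**Lemma 5.** *Let $P$ be balanced and $\Delta=Z-DP$. For every fixed $W$,*
$$\big\langle\|W\circ\Delta\|\big\rangle\le Cp^2\Big(\frac{\|W\|}N+\frac{|W|_2}{\sqrt N}+\frac{|W\circ\sqrt P|_2}{\sqrt m}+\frac{|W|_\infty}m\Big).$$

*Proof.* Suppose that chain $i$ makes the transitions $(u,v)$ and $(\tilde u,\tilde v)$ in the two pairs with index $j$. Put $a_{ji}=e_u-e_{\tilde u}$ and $b_{ji}=e_v-e_{\tilde v}$. The pairs $(a_{ji},b_{ji})$ are independent and centred, and $\mathbb E\,a_{ji}b_{ji}^\top=2(\operatorname{diag}(\pi)P-\pi\pi^\top)$. Hence
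$$\Delta=\frac1{2m}\sum_{j,i}\big(a_{ji}b_{ji}^\top-\mathbb E\,a_{ji}b_{ji}^\top\big)+\frac1{2m}\sum_j\sum_{i\ne i'}a_{ji}b_{ji'}^\top+n(\hat\pi\tilde\pi^\top-\pi\pi^\top).$$
We multiply each term entrywise by $W$ and bound it separately.

*First term.* Expanding $a_{ji}b_{ji}^\top$ gives four sums of independent centred copies of $W(u,v)e_ue_v^\top$. In two of them, $(u,v)$ has law $\pi(u)P(u,v)$, and $\sigma^2\le2m|W\circ\sqrt P|_2^2$. In the other two it has law $\pi(u)\pi(v)$, and $\sigma^2\le4m|W|_2^2/n$. In all four, $R\le2|W|_\infty$. Now apply (1) and use $mn\ge N$.

*Second term.* For a uniformly random $I\subseteq[k]$, the sum over $i\ne i'$ is four times the average of the sum over $i\in I$, $i'\notin I$. By Minkowski's inequality, it suffices to fix $I$ and bound
$$\Sigma=\sum_j\sum_{i\in I}\operatorname{diag}(a_{ji})W_j,\qquad W_j=W\operatorname{diag}\Big(\sum_{i'\notin I}b_{ji'}\Big).$$
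Define
$$G_1=\max_{u,j}\|e_u^\top W_j\|,\quad G_2=\max_u\Big(\sum_j\|e_u^\top W_j\|^2\Big)^{1/2},\quad G_3=\Big\|\sum_jW_j^\top W_j\Big\|^{1/2}.$$
Given the $W_j$, the summands of $\Sigma$ are independent. Each is a difference of two independent copies of $e_ue_u^\top W_j$ with $u\sim\pi$. Thus (1) applies with $R=2G_1$ and $\sigma^2\le4\rho\max\{G_2^2,G_3^2\}$.

We bound each $G_i$ by another application of (1), now over the $b_{ji'}$.

- For $e_u^\top W_j$, we have $\sigma^2\le4\rho|W|_2^2$ and $R\le2|W|_\infty$.
- For the concatenation of these vectors over $j$, we have $\sigma^2\le4m|W|_2^2$ and $R\le2|W|_\infty$.
- The quantity $G_3$ is the norm of the matrix obtained by stacking the $W_j$. Its two variance matrices have norms at most $4\rho\|W\|^2$ and $4m|W|_2^2$, and $R\le2|W|_2$.

Since $m\ge1$, these bounds give
$$\langle\|\Sigma\|\rangle\le Cp^2\big(\rho\|W\|+\sqrt{\rho m}\,|W|_2+|W|_\infty\big).$$
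Dividing by $m$ gives the required estimate.

*Third term.* Let $\xi=n\|\hat\pi-\pi\|_\infty$, and define $\tilde\xi$ likewise. These variables are independent, and (1) gives
$$\langle\xi\rangle=\langle\tilde\xi\rangle\le Cp/\sqrt m.\tag{2}$$
The term has norm at most $\|W\|(2\xi+2\tilde\xi+\xi\tilde\xi)/n$. Use $\|W\|\le\sqrt n\,|W|_2$ and $mn\ge N$ to finish. ∎

*Proof of Theorem 1.* Let $\Lambda$ be a sufficiently large constant multiple of $p^2$, and set $\delta=4\Lambda/\sqrt\Gamma$. Since $p=O(L+\ln C_1)$, a large $C_1$ makes $\lceil\ell\rceil\delta$ an arbitrarily small multiple of $\epsilon$. By (2), $\|\hat D-D\|\le\delta$ except with probability $e^{-p}$. On this event,
$$\|\hat D^{-r}D^r-I\|\le Cr\delta\qquad(r\le\lceil\ell\rceil).\tag{3}$$

*Part (a).* Apply Lemma 5 to the all-ones matrix, with $N\ge\Gamma n$. Since $|\sqrt P|_2\le\sqrt2$, we obtain $\langle\|\Delta\|\rangle\le\delta$. Together with (3) and $\|P\|\le\sqrt2$, this proves the claim for $\hat P_1$.

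*Part (b).* If $d>\sqrt n$, then $\tau=n$ and (a) applies. Otherwise some $r\le\lceil\ell\rceil$ satisfies $\tau_r\le e\tau$, because $n^{1/r}\le e$ for $r\ge\ell$. Fix such an $r$, and put
$$g=d^{1/r},\qquad h=(n/d^2)^{1/r}\ge1,\qquad \eta=1/(d\sqrt\Gamma).$$
The inequality $N\ge\Gamma\tau_r$ implies
$$\frac1m\le\eta g,\qquad\frac1{\sqrt{md}}\le\eta\sqrt g,\qquad\frac1{\sqrt N}\le\frac\eta{\sqrt h},\qquad\frac1N\le\frac\eta{gh}.\tag{4}$$

Let $A=dP$ and $E_j=\Delta_1\circ\cdots\circ\Delta_j$, with $E_0$ the all-ones matrix. We track five quantities and compare them with five scales:

| $i$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|
| $q_i(j)$ | $\langle\lvert E_j\rvert_\infty\rangle$ | $\langle\lvert A\circ E_j\rvert_2\rangle$ | $\langle\lVert A\circ E_j\rVert\rangle$ | $\langle\lvert E_j\rvert_2\rangle$ | $\langle\lVert E_j\rVert\rangle$ |
| $\beta_i(j)$ | $g^j$ | $\sqrt{dg^j}$ | $d$ | $dh^{(r-j)/2}$ | $d(gh)^{r-j}$ |

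For $0\le j\le r$, we have $\beta_1(j)\le\cdots\le\beta_5(j)$. We claim that
$$q_i(j)\le2(\delta/d)^j\beta_i(j).\tag{5}$$

This holds for $j=0$, since $A$ has row sums $d$ and column sums at most $2d$. For the induction step, condition on $E_{j-1}$. Apply Lemma 5 to $E_{j-1}$, to $A\circ E_{j-1}$, and to their individual rows, columns and entries. With primes denoting values at $j-1$, this gives
$$\begin{aligned}
q_1&\le\Lambda\big(q_1'/\sqrt N+q_1'/\sqrt{md}+q_1'/m\big),\\
q_2&\le\Lambda\big(q_2'/\sqrt N+q_2'/\sqrt{md}+q_1'/m\big),\\
q_3&\le\Lambda\big(q_3'/N+q_2'/\sqrt N+q_2'/\sqrt{md}+q_1'/m\big),\\
q_4&\le\Lambda\big(q_4'/\sqrt N+q_2'/\sqrt{md}+q_1'/m\big),\\
q_5&\le\Lambda\big(q_5'/N+q_4'/\sqrt N+q_2'/\sqrt{md}+q_1'/m\big).
\end{aligned}$$
By (4), each term in parentheses involving $q_i'$ is at most $2\eta(\delta/d)^{j-1}\beta_i(j)$. The ordering of the $\beta_i$ and the identity $4\Lambda\eta=\delta/d$ now prove (5).

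Substitute $Z_i=DA/d+\Delta_i$ in $d^{r-1}D^{-r}(Z_1\circ\cdots\circ Z_r)$ and expand. The term containing no $\Delta_i$ equals $P$. A term containing $j$ of them is distributed as $d^{j-1}D^{-j}(A\circ E_j)$ if $0<j<r$, and as $d^{r-1}D^{-r}E_r$ if $j=r$. Since $\beta_3(j)=\beta_5(r)=d$ and $\|D^{-1}\|\le2$,
$$\big\langle\|d^{r-1}D^{-r}(Z_1\circ\cdots\circ Z_r)-P\|\big\rangle\le2\sum_{j=1}^r\binom rj(2\delta)^j\le8r\delta.$$
With (3), this yields $\|\hat P_r-P\|\le\epsilon$ with the required probability. The time used is at most $2rN(s+1)=O(\epsilon^{-2}\lambda^{-1}L^8\tau)$.

*Part (c).* By (a), it suffices to analyse $\hat P_\infty$. Here $N\ge\Gamma d^2$ and $m\ge\Gamma d$. Lemma 5 for single entries, (3) and a union bound give
$$|\hat P_1(u,v)-P(u,v)|\le\frac\epsilon{20}\Big(\frac1d+P(u,v)\Big)\quad\text{for all }u,v.\tag{6}$$
Thresholding removes every non-link. On a link, the remaining error is at most $(\epsilon/20)(2/d+P(u,v))$. The absolute row and column sums of the error matrix are thus at most $3\epsilon/20$ and $6\epsilon/20$, so its norm is at most $\epsilon$. ∎

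### B. The hard networks

We now assume the hypotheses of Theorem 2, with $n$ large. Let $\tau_*$ be $\tau$ or $\tau_w$, according to the class, and set
$$t_0=\lceil20\ell\rceil,\qquad T'=T+t_0,\qquad M=\lfloor\ell\rho T'\rfloor .$$
Since $\tau_*\ge\min\{n,d^2\}\ge\ell^{16}$,
$$T'\le2\tau_*/\ell^{14},\qquad M\le2\rho\tau_*/\ell^{13}.\tag{7}$$

Call the traffic *light* if $\rho d<\ell^8$, and *heavy* otherwise. From $\tau_*\le\min\{n,\tau_\infty\}$ we obtain
$$\text{light: }\ \rho T'\le2d/\ell^6,\ \ M\le2d/\ell^5;\qquad\text{heavy: }\ \tau_*\le\min\{n,d^2\}.\tag{8}$$

Split $V$ into equal parts $U$ and $H$, and split $U$ into equal parts $U^+$ and $U^-$. Let $y=\mathbf 1_{U^+}-\mathbf 1_{U^-}$. Each $v\in H$ receives an independent uniform sign $x_v$.

Every node links to a uniformly random $d/2$-subset of $H$, with probability $1/d$ on each link. The other half of its probability goes into $U$, according to one of three constructions. All random choices are independent unless specified. A *cell* always has half of its nodes in $U^+$.

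**Construction A (light traffic, class $\mathcal U$).** Each node of $U$ links to a uniformly random $d/2$-subset of $U$. Partition $U$ into $d/2$ cells of size $n/d$. Each $v\in H$ links to one uniformly random node $z_c\in c\cap U^{x_v}$ in each cell $c$. All links have probability $1/d$.

**Construction B (light traffic, class $\mathcal W$).** Nodes of $U$ behave as in A. Set $Q=\lceil\ell\rceil$ and $\theta=\ell M/d$. For integers $|i|\le Q$, define weights and a probability distribution by
$$\omega_i=1+100i^2,\qquad\mu_i\propto\binom{2Q}{Q+i}\frac{e^{\theta\omega_i}}{\omega_i^2}.$$
By (8), $\theta\max_i\omega_i=o(1)$.

Each $v\in H$ has $d/2$ ports. Port $c$ draws an index $i_c\sim\mu$ and an endpoint $z_c$ uniform in $U^{(-1)^{i_c}x_v}$. It is used with probability $\omega_{i_c}/(2\sum_{c'}\omega_{i_{c'}})$. Ports with the same endpoint are merged.

**Construction C (heavy traffic, both classes).** Let $B=\min\{d/4,n/d\}$. Partition $U$ into *zones* of size $Bd/2$, each zone into $2B$ *blocks* of size $d/4$, and each block into cells of size $B$. A zone thus has $d/2$ cells.

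Assign $Bd/2$ nodes of $H$ to each zone. Each such node $v$ links to one uniformly random $z_c\in c\cap U^{x_v}$ in every cell of its zone.

Label the blocks of a zone by $\{0,1\}\times\mathbb Z_B$. Join $(0,b)$ twice to $(1,b)$, and once to each of $(1,2b)$ and $(1,2b+1)$. This gives a loopless $4$-regular multigraph with $4B$ edges and diameter $O(\ell)$. Distribute the nodes of the zone among these edges, $d/8$ per edge. Each links to all $d/2$ nodes in the two blocks of its edge. All links have probability $1/d$.

Finally, fix in each zone a breadth-first spanning tree of this multigraph.

**Lemma 6.** *In each construction, with probability $1-o(1)$:*

- *(i) all column sums of $P$ lie in $[1-\ell^{-2},1+\ell^{-2}]$;*
- *(ii) $\pi(w)=(1+o(1))/n$ and $|P^t(u,w)-\pi(w)|\le n^{-5}$ for all $u,w$ and $t\ge t_0$;*
- *(iii) $P$ belongs to the required class and $\lambda(P)\ge1/4$;*
- *(iv) $x_v(Py)(v)\ge2/5$ for all $v\in H$.*

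*Proof.* Every column sum has mean $1$. In A and C, it is a sum of independent terms bounded by $1/d$.

In B, first condition on the signs and indices. The conditional means are $1\pm n^{-1/3}$ with probability $1-o(1)$, by Hoeffding's inequality. The terms are then independent and of size $O(\ell^2/d)$.

Bernstein's inequality and $d\ge\ell^8$ prove (i) in all cases. The same argument bounds all in-degrees by $2d$.

Let $P_U$ and $P_H$ be the two column blocks of $P$. The rows of $P_U$ sum to $1/2$, so (i) gives $\|P_U\|^2\le1/2+o(1)$. The rows of $P_H-\mathbb EP_H$ are independent, and Theorem 4 applies with $\sigma^2\le2/d$ and $R\le d^{-1/2}$. Hence $\|P_H-\mathbb EP_H\|=o(1)$ with probability $1-o(1)$. All entries of $\mathbb EP_H$ are equal, so
$$\|zP\|^2\le(1/2+o(1))\|z\|^2\quad\text{for every row vector $z$ with zero sum}.$$

This contraction gives uniqueness of $\pi$ and the mixing bound in (ii). By (i), the uniform distribution changes entrywise by a factor $1+o(1)$ during $t_0$ steps, which proves the rest of (ii). Passing to $L^2(\pi)$ therefore changes singular values by a factor $1+o(1)$, and (iii) follows.

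In A and C, $x_v(Py)(v)=1/2$. In B,
$$\sum_{i\ne0}\mu_i\omega_i\le\mu_0\sum_{i\ne0}\frac2{100i^2}\le0.07\,\mu_0.$$
By Hoeffding's inequality, with probability $1-o(1)$, ports with nonzero index carry at most a tenth of the total port weight at every node. This gives (iv). ∎

Call $P$ *typical* if it satisfies Lemma 6. From now on, start the chains independently and uniformly, and reveal all $T'$ count vectors. For typical $P$, the last $T$ of them are within total variation $o(1)$ of the stationary observations. It therefore suffices to prove the lower bound for this experiment.

Lemma 6 also gives the following property.

**(M)** Given a typical $P$ and the trajectories up to time $t-t_0$, the positions at time $t$ are independent. Each equals any given node with probability $(1+o(1))/n$. For $t\le t_0$, we condition only on $P$.

### C. Reduction to a single node

Fix $v\in H$. Call a transition from $v$ into $U$ a *signal*, and let $w_1,w_2,\dots$ be the destinations of the successive signals. Given $P$, they are independent with law $2P(v,\cdot)$ restricted to $U$.

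The $j$-th *bag* $Y_j$ is the count vector of $w_j$ together with independent *decoys*.

- In A and B, there are $K-1$ decoys, uniform on $U$, where $K=1+\lfloor k/\ell^{11}\rfloor$.
- In C, each tree edge in the zone of $v$ supplies $K_0=\lfloor\rho d/\ell^2\rfloor$ decoys, uniform on its two blocks.

**Lemma 7.** *Given $Y_1,\dots,Y_M$ and the signs other than $x_v$, a randomised procedure can reproduce the observations, except on an event of probability $o(1)$. This probability is averaged over the network.*

*Proof.* We may restrict the failure analysis to typical $P$. By (M) and Markov's inequality, $v$ is visited at most $M$ times with probability $1-o(1)$. Also, with probability $1-o(1)$, no node ever holds more than $\ell$ chains. Indeed, the expected number of violations is at most $nT'2^{\lceil\ell\rceil}/\lceil\ell\rceil!=o(1)$.

The procedure samples the links from $v$ into $H$, and tosses a fair coin at each departure from $v$ to decide whether it is a signal. For the $j$-th signal, it must find other chains whose simultaneous moves have the law of the decoys. It can then add $Y_j$ to the next count vector without knowing which point is the signal. It declares failure if more than $M$ bags are needed.

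*Heavy traffic.* Sample all other rows of $P$. Consider the chains that occupy the nodes assigned to a given tree edge and are about to move into $U$. Their destinations are independent and uniform on its two blocks.

By (M), their expected number is $(1+o(1))\rho d/16$. A Chernoff bound shows that, with probability $1-o(1)$, there are at least $\rho d/20\ge\ell K_0$ of them for every edge and time. This supplies disjoint sets of decoys for all signals.

*Light traffic.* We use the standard representation by stacks [13]. Give each node a list of the destinations of its successive departures. These lists and the initial counts determine all observations. Given the signs, and averaging over the links, different nodes have independent lists.

Only the first $d/4$ entries of each list are needed, with probability $1-o(1)$. To see this, split time into residue classes modulo $t_0$. By (M), the number of visits to a node within one class is dominated by a binomial variable of mean at most $4\rho T'/t_0$. By (8) and a Chernoff bound, it exceeds $d/(4t_0)$ with probability at most $2^{-d/(4t_0)}$. A union bound completes the claim. The procedure declares failure if a later entry is needed.

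Reveal the lists as they are used. At each signal, *reserve* the $R_0=\lfloor k/\ell^9\rfloor$ lowest-numbered occupied nodes of $U$ that have not been reserved before. At a reserved node, call the next unused entry *pending*. Sample all the other entries among the first $d/4$, conditionally on those already revealed.

Suppose that these other entries contain $j\le d/4$ distinct nodes of $U$. The pending entry equals each of those nodes with conditional probability $1/d$. It equals each remaining node of $U$ with conditional probability
$$\frac1d\cdot\frac{d/2-j}{n/2-j}\ge\frac1{2n}.$$
Its law thus dominates one quarter of the uniform distribution on $U$. We can sample it by tossing a fresh coin with heads probability $1/4$: on heads it is uniform on $U$, and on tails it follows the residual law.

Use the first $K-1$ heads as the decoys, and sample the other pending entries directly. The individual decoy values are never needed again, since the rest of their lists has already been sampled. If $K>1$, then $R_0\ge\ell^2(K-1)-1$. The probability that some signal has too few heads is therefore $Me^{-\Omega(\ell^2)}=o(1)$.

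It remains to check that reservations are possible when $R_0\ge1$. The nodes reserved before time $t-t_0$ are determined by the trajectories up to time $t-t_0$. There are at most $MR_0\le n/\ell$ of them.

By (M), the conditional expected number of other occupied nodes of $U$ at time $t$ is at least $k/5$. By the bounded differences inequality, this number is at least $k/10$ except with probability $e^{-k/50}$. Reservations at times $t-t_0,\dots,t$ need at most $(t_0+1)\ell R_0<k/10$ nodes. Since $k\ge\ell^9$, a union bound over $t$ finishes the proof. ∎

### D. The bags do not reveal the sign

**Lemma 8.** *In each construction, the laws of $(Y_1,\dots,Y_M)$ given $x_v=1$ and given $x_v=-1$ are at total variation distance $o(1)$.*

*Proof.* We may assume $M\ge1$. In light traffic, (7) gives
$$Mn/K\le2\tau_*/\ell^2.\tag{9}$$

*Construction A.* Let $\mathbb E_0$ refer to independent bags, each consisting of $K$ independent uniform points of $U$. A bag with signal $w$ has density $f_w(Y)=nY(w)/(2K)$ relative to this law, and
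$$\mathbb E_0f_wf_{w'}=1-\frac1K+\frac n{2K}\mathbf 1\{w=w'\}\le(n/K)^{\mathbf 1\{w=w'\}}.$$

Let $r\in\{1,2,\dots,\infty\}$ be largest such that
$$\tau\le n^{1/j}d^{2-2/j}\quad\text{for all finite }j\le r.\tag{10}$$
We have $r\ge1$ because $\tau\le n$. Let $\mathcal E$ be the event that no cell receives more than $r$ of the first $M$ signals.

If $r=\infty$, this event is certain. Otherwise, $\tau\le\tau_{r+1}$ and maximality of $r$ force $\rho\tau\le d^{1-1/(r+1)}$. By (7),
$$\mathbb P[\mathcal E^c]\le d(2M/d)^{r+1}\le(4/\ell^{13})^{r+1}=o(1).$$

Fix $x_v$, and let $F=\mathbb E[\mathbf 1_{\mathcal E}\prod_jf_{w_j}(Y_j)]$, averaging over links and signals. Take two independent copies of the links and signals. Let $J_c$ count the indices $j$ for which both copies use cell $c$. Then
$$\mathbb E_0F^2\le\mathbb E\prod_{c:\,z_c=z_c'}(n/K)^{\min\{J_c,r\}}.$$

The $J_c$ are coordinates of a multinomial vector, each with law $\mathrm{Bin}(M,4/d^2)$. By negative association [14], the expectation of a product of nonnegative nondecreasing functions of distinct coordinates is at most the product of their expectations. The events $z_c=z_c'$ are independent of each other and of the $J_c$, and have probability $2d/n$. Therefore
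$$\ln\mathbb E_0F^2\le\frac{d^2}n\sum_{j=1}^r\mathbb P[J_c\ge j]\Big(\frac nK\Big)^j\le\frac{d^2}n\sum_{j=1}^r\Big(\frac{4Mn}{Kd^2}\Big)^j\le\sum_{j\ge1}\Big(\frac8{\ell^2}\Big)^j=o(1).$$
The last inequality uses (9), and (10) in the form $(\tau/d^2)^j\le n/d^2$.

Since $\mathbb E_0F=\mathbb P[\mathcal E]=1-o(1)$, we get $\mathbb E_0(F-1)^2=o(1)$. Both signs thus give laws within $o(1)$ of the reference law.

*Construction B.* Given the indices, take independent $J_c\sim\mathrm{Poisson}(\theta\omega_{i_c})$. List port $c$ exactly $J_c$ times, and order the list randomly. Its length is conditionally Poisson with mean at least $\ell M/2$, so it is at least $M$ with probability $1-o(1)$. On that event, its first $M$ entries generate the signals with the correct law.

Also, $\max_cJ_c\le Q$ except with probability $d(\theta\max_i\omega_i)^Q=o(1)$.

Reveal the list, whose law does not depend on $x_v$, but not the indices. The endpoints $z_c$ are then independent. Relative to the uniform law on $U$, the endpoint $z_c$ has density $1+x_v\alpha_{J_c}y(\cdot)$, where $\alpha_j=\mathbb E[(-1)^{i_c}\mid J_c=j]$. By the definition of $\mu$,
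$$\alpha_j\ \propto\ \sum_{i=-Q}^Q(-1)^i\binom{2Q}{Q+i}(1+100i^2)^{j-2}=0\qquad(2\le j\le Q).$$
The sum vanishes because it is a finite difference of order $2Q$ of a polynomial of smaller degree.

Hence the bags from repeated ports have a joint law that does not depend on $x_v$. The remaining bags are independent of these and of each other. Each has density
$$1+\frac{x_v\alpha_1}K\sum_wY(w)y(w)$$
relative to $K$ uniform points, and so has $\chi^2$-divergence at most $1/K$ from that law. Their joint divergence is at most $e^{M/K}-1=o(1)$, by (9) and $\tau_w\le n$.

*Construction C.* Let $\mathbb E_0$ now refer to bags whose signals are independent and uniform on the zone of $v$. For one bag, write $Y(c)$ and $Y(b)$ for the totals in cell $c$ and block $b$. The joint law of the cell totals and the signal's cell is the same under the reference law and under every choice $z=(z_c)$ of links.

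Let $\gamma_b$ be the conditional probability that the signal lies in block $b$, given the block totals. Call these totals *good* if $\gamma_b\le1/B$ and $Y(b)\ge K_0/4$ for every $b$.

We first show that the totals are almost always good. For each tree edge $e$, let $F_e$ count its decoys in one designated endpoint. These variables are independent with law $\mathrm{Bin}(K_0,1/2)$. Except with probability $4Be^{-2\ell^2}$, they all lie within $\ell\sqrt{K_0}$ of $K_0/2$.

The block totals and the signal's block determine every $F_e$, by removing leaves of the tree one at a time. Moving the signal to another block while keeping the totals fixed changes $F_e$ by $\pm1$ along the connecting path, and nowhere else. Since $K_0\ge\ell^5$, this changes the probability of the configuration by a factor
$$\big(1+O(\ell/\sqrt{K_0})\big)^{O(\ell)}=1+o(1).$$
Thus $\gamma_b=(1+o(1))/(2B)$ for every $b$, and the totals are good.

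Replace every bag whose totals are not good by an erasure symbol. With probability $1-o(1)$, none of the $M$ bags is changed. The erasure symbol has likelihood ratio $1$.

Given all cell totals, the signal lies in a cell $c\subseteq b$ with probability $\gamma_c=\gamma_bY(c)/Y(b)$. An unerased bag therefore has likelihood ratio
$$f_z(Y)=\sum_{c:\,Y(c)>0}\gamma_c\,\frac{B\,Y(z_c)}{Y(c)}.$$
Under the reference law, given the cell totals, all points are independent and uniform within their cells. Consequently, for good totals,
$$\mathbb E_0[f_zf_{z'}\mid\text{cell totals}]\le1+B\sum_{c:\,z_c=z'_c,\ Y(c)>0}\frac{\gamma_c^2}{Y(c)}\le1+\frac{16}{BK_0^2}\sum_{c:\,z_c=z_c'}Y(c).$$

The tree has maximum degree at most $4$, so $\mathbb E_0Y(c)\le(2K_0+1)\,4B/d\le12K_0B/d$. It follows that $\mathbb E_0f_zf_{z'}\le1+192\nu/(dK_0)$, where $\nu=|\{c:z_c=z_c'\}|$.

For independent $z,z'$ with the same sign, $\nu\sim\mathrm{Bin}(d/2,2/B)$. Put $\kappa=192M/(dK_0)$. The second moment of the likelihood ratio of all $M$ bags is at most
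$$\mathbb Ee^{\kappa\nu}\le\exp\big((d/B)(e^\kappa-1)\big).$$
By (7), $\kappa\le C\tau_*/(d^2\ell^{11})$. Since $d/B=\max\{4,d^2/n\}$ and $\tau_*\le\min\{n,d^2\}$, this second moment is $1+o(1)$. Again, both signs give laws within $o(1)$ of the reference law. ∎

### E. Completing the lower bounds

*Proof of Theorem 2.* Lemmas 7 and 8 imply that, uniformly in $v\in H$,
$$\mathbb E\,\Big|\mathbb E\big[x_v\mid\text{observations},\,(x_u)_{u\ne v}\big]\Big|=o(1).$$
Given an estimator, let $\hat x_v$ be the sign of $(\hat Py)(v)$, breaking ties arbitrarily. Conditioning as above shows that $\mathbb E[\hat x_ux_u\hat x_vx_v]=o(1)$ for $u\ne v$. Hence
$$\mathbb E\Big(\frac2n\sum_{v\in H}\hat x_vx_v\Big)^2=o(1).\tag{11}$$

If $P$ is typical and $\|\hat P-P\|\le1/4$, then $\|(\hat P-P)y\|^2\le n/32$. By Lemma 6(iv), each incorrect sign contributes at least $4/25$ to this squared norm. At most a fraction $25/64<2/5$ of the signs are therefore incorrect, and the average in (11) is at least $1/5$.

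By (11), this event has probability $o(1)$. Since $P$ is typical with probability $1-o(1)$, the estimator succeeds with probability $o(1)$ on some typical $P$. ∎

*Proof of Corollary 3.* For the upper bound, use $\hat P_\infty$ with $\epsilon=1/4$. By (6), thresholding retains exactly the links.

For the lower bound, first suppose that $\tau_\infty=d^2$. Then $\tau=d^2$, and Theorem 2 applies because the links determine $P$.

Otherwise $\tau_\infty=d/\rho$. Use Construction A, whose definition and properties in Lemma 6 do not depend on $T$. By (M) and Markov's inequality, a fixed $v\in H$ is visited at most $d/4$ times with probability $1-o(1)$. At least $d/4$ of its links into $U$ are then unused. Even given $x_v$ and all labelled trajectories, their endpoints are independent and uniform over at least two possibilities each. They can all be guessed with probability at most $2^{-d/4}$. ∎
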